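\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Kap}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\one}{\mathbf{1}}

\title{A cubic law for extrapolating mean readout sensitivity\\ in neural populations with private noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating how many neurons contribute to a percept requires predictions for readouts of $K$ neurons, whereas experiments record only $k$ neurons at a time. We determine how large $K$ can be. We consider optimal linear readouts of uniformly random ensembles in a population of known size. The experimenter knows the exact distribution of tunings and noise covariances over uniformly random sessions of $k$ unidentified neurons. Tunings and correlations are arbitrary, except that a fixed fraction of each neuron's variance is private. We prove that these data determine the mean sensitivity, with vanishing worst-case relative error, if and only if $K=o(k^3)$. Beyond this scale, the worst-case ambiguity is a factor of order $K/k^3$. The sensitivity-weighted mean choice signal, in units of the mean square tuning, has the same threshold. A least-squares estimator attains the cubic scale, whereas rules that average a fixed statistic over sessions stop at $K$ of order $k^2$. These results concern identifiability: approaching the cubic scale can require exponentially many sessions.
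\end{abstract}

\section{Introduction}

How many sensory neurons does an animal use when it forms a percept? A classic approach compares the animal's sensitivity, and the covariation of its choices with individual neurons, to the values predicted for a readout of $K$ neurons \citep{Shadlen1996,Haefner2013}. The predictions depend strongly on noise correlations. Correlations that are barely visible in a pair of cells can set the sensitivity of a large ensemble \citep{Zohary1994,MorenoBote2014}.

\citet{Wohrer2013} turned this comparison into a method that needs no model of the correlations. They draw candidate ensembles among the recorded neurons, compute the sensitivity and choice signals of the optimal readout from each, and retain the sizes that fit behavior. Since the computation inverts a covariance matrix, each candidate must come from a single session. If sessions contain $k$ neurons, only sizes $K\le k$ can be tested. The authors identify this as the main limitation of their method. They argue that going further requires an assumption about how signal is distributed over the modes of population activity.

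An experimenter can, however, run many sessions. These do not provide the covariance matrix of any larger ensemble, but they provide the statistics of all small ones. Which readouts do these statistics determine? The answer separates the limits that more data can remove from those that require a larger recording device.

In this article, we answer the question for mean predictions over random ensembles, in populations where each neuron has some private noise. This condition holds for Poisson spiking with arbitrarily correlated rates and bounded Fano factors, and it places no constraint on tuning. We show that unlimited random sessions of $k$ neurons then determine the predictions up to a size of order $k^3$, and in the worst case no further. The bounds are uniform in the size of the population and contain no logarithmic gap. We also show that the animal's own choice signals give an upper confidence bound on $K$ which remains valid beyond this scale.

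\section{Methods}

\subsection{Framework and notations}

We fix a window of temporal integration. A population of $N$ neurons is then described by its tuning vector $b\in\mathbb{R}^N$ and its noise covariance matrix $C$. For $0<\delta<1$, we call $(b,C)$ a \emph{$\delta$-population} if
\begin{equation}\label{eq:class}
C_{ii}\le 1\quad\text{for all } i,\qquad C\succeq\delta I .
\end{equation}
When responses are scaled to unit variance, this says that a fraction $\delta$ of each neuron's variance is private. If spike counts are conditionally independent Poisson variables given fluctuating rates \citep{Goris2014}, one may take for $1/\delta$ any number greater than one that bounds the Fano factors.

The readout ensemble $\Kap$ is a uniformly random set of $K$ neurons, and $\E$ denotes the average over $\Kap$. We write $p=K/N$, and $D$ for the diagonal matrix with $D_{ii}=1$ if $i\in\Kap$ and $0$ otherwise. Let $a$ be the vector $C_\Kap^{-1}b_\Kap$, completed by zeros outside $\Kap$. The optimal unbiased linear readout has weights $a/Z$ and sensitivity
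\begin{equation}\label{eq:Z}
Z=b^\top a=a^\top Ca=\max_{x=Dx}\,\big(2b^\top x-x^\top Cx\big).
\end{equation}
The choice signal $\pi_i$ of neuron $i$ is its noise covariance with the percept, so that $Z\pi=Ca$. Following \citet{Wohrer2013}, we summarize choice signals by $W=N^{-1}\sum_i b_i\pi_i$. We weight it by sensitivity and set
\[
Q:=ZW=N^{-1}b^\top Ca,
\]
where the last expression also covers the case $Z=0$. The quantities to be predicted are
\[
\Zb(K):=\E Z,\qquad \Qb(K):=\E Q .
\]
The natural unit for $Q$ is the mean square tuning $B^2:=N^{-1}\|b\|^2$, which is its value when $K=N$.

\subsection{The information contained in sessions}

A \emph{session} draws $k\le N$ distinct neurons $i_1,\dots,i_k$ uniformly at random. It reveals their tunings $(b_{i_r})_r$ and covariances $(C_{i_ri_s})_{r,s}$, but not their identities. The distribution of these data is the \emph{session law}. It represents what can be learned from unlimited sessions and trials. We take $N$ and $\delta$ as known.

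We measure what the session law leaves undetermined by the \emph{ambiguity}
\[
R_\delta(k,K):=\sup\ \Zb_1(K)\big/\Zb_2(K).
\]
The supremum runs over all $N\ge\max(k,K)$ and all pairs of $\delta$-populations of size $N$ with nonzero tuning and the same session law. No method of analysis can distinguish the members of such a pair.

\subsection{A least-squares estimator}

Set $A:=C/\delta-I\succeq0$. A \emph{word of length $n$} is a random vector
\[
E_1AE_2A\cdots AE_n\,b,\qquad E_1,\dots,E_n\in\{D,\,pI\}.
\]
It propagates tuning along a chain of $n$ correlated neurons. A factor $D$ restricts a neuron to the readout, and a factor $pI$ averages it over the whole population. Let $\cV_\ell$ be the space of linear combinations, with non-random coefficients, of words of length at most $\ell$.

For $k\ge3$ and $\ell=\lfloor(k-1)/2\rfloor$, we define
\begin{align}
\Zh(K)&:=\delta^{-1}\min_{\alpha\in\cV_\ell}\E\Big[\|D(b-A\alpha)\|^2+\alpha^\top A\alpha\Big],\label{eq:Zhat}\\
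\Qh(K)&:=N^{-1}\,\E\Big[b^\top Db+b^\top(I-D)A\widehat\alpha\Big],\label{eq:Qhat}
\end{align}
where $\widehat\alpha$ is the minimizer whose coefficient vector has least norm. Each term in these expressions involves at most $k$ neurons. As a result, $\Zh$ and $\Qh$ can be computed from the session law (Lemma~\ref{lem:local}).

\section{Results}

\subsection{The cubic law}

\begin{theorem}\label{thm:cubic}
Fix $0<\delta<1$. For any sequence $K=K(k)$, as $k\to\infty$,
\[
R_\delta(k,K)\to1\quad\Longleftrightarrow\quad K/k^3\to0 .
\]
Moreover, there are positive constants $c_1,c_2,k_0$, depending only on $\delta$, such that
\[
c_1\,K/k^3\le R_\delta(k,K)\le c_2\,K/k^3\qquad\text{whenever } k\ge k_0,\ K\ge k^3 .
\]
\end{theorem}

The next two sections give each direction in a quantitative form that also covers choice signals. All proofs are in the appendices.

\subsection{Extrapolation below the cubic scale}

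\begin{theorem}\label{thm:upper}
For every $\delta$-population, every $3\le k\le N$ and every $1\le K\le N$, we have $\Zb(K)\le\Zh(K)$. If $k\ge18(K/\delta)^{1/3}$, then
\begin{equation}\label{eq:main}
\Zh(K)\le(1+\varepsilon)\,\Zb(K),\qquad
|\Qh(K)-\Qb(K)|\le B^2\sqrt{2\varepsilon/\delta},\qquad
\varepsilon:=\frac{6000}{\delta^4}\,\frac{(K/\delta)^{1/3}}{k}.
\end{equation}
\end{theorem}

Nothing is assumed about $b$. In particular, the information may be carried by rare neurons or by weak modes. Appendix~\ref{app:time} gives a version for time-resolved choice signals.

Why a cube? Sessions of size $k$ give access to polynomials of degree about $k$ in the covariance. Approximating the inverse on an interval $[1,\Lambda]$ takes degree about $\sqrt\Lambda$, and each eigenvalue above $\Lambda$ can be removed at the cost of one more degree. The total variance of $K$ neurons is at most $K$, so there are at most $K/\Lambda$ such eigenvalues. The cost $\sqrt\Lambda+K/\Lambda$ is smallest, of order $K^{1/3}$, when $\Lambda$ is of order $K^{2/3}$.

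This count applies to one fixed matrix. Here the eigenvalues to be removed change from one ensemble to the next. We therefore use the count only to invert the population-averaged problem, and let this inverse precondition the random one. The preconditioned matrix is still not uniformly well conditioned. The main step of the proof shows that a number of iterations independent of $K$ and $N$ is nevertheless enough for any given accuracy in the mean.

\subsection{Two populations that sessions cannot distinguish}\label{sec:twins}

Let $m=k+1$ and $g=(1-\delta)/2$. Let $\Delta$ be the Laplacian of a path, defined by $x^\top\Delta x=\sum_{j<m}(x_j-x_{j+1})^2$. A \emph{chain} consists of $m$ neuron types, whose shared noise has covariance
\[
\Sigma_{st}=g\,\big(\Delta+s\,e_1e_1^\top+t\,e_me_m^\top\big),\qquad s,t\in\{0,1\}.
\]
Neighboring types receive a common noise source with opposite signs. The indices $s$ and $t$ indicate an additional source at either end. If $s=t=0$, shared noise cancels in the sum over types.

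We build two populations, each from two independent chains. Population I uses $\Sigma_{00}$ and $\Sigma_{11}$, and population II uses $\Sigma_{01}$ and $\Sigma_{10}$. Each type contains $N/(2m)$ neurons, where $N\ge2K$ is any multiple of $2m$. Every neuron has tuning $b_i=1$, receives the shared noise of its type, and adds private noise of variance $\delta$. Both populations satisfy \eqref{eq:class}.

\begin{theorem}\label{thm:lower}
Populations I and II have the same session law. Fix $\delta$ and let $k\to\infty$.
\begin{enumerate}
\item[(a)] If $K/k^3\to\kappa\in(0,\infty)$ and $y^2=4\delta/((1-\delta)\kappa)$, $y>0$, then
\[
\frac{\delta\,\Zb_{\rm I}(K)}{K}\to1-\frac{\tanh(y/2)}{y},\qquad
\frac{\delta\,\Zb_{\rm II}(K)}{K}\to1-\frac{\tanh y}{y}.
\]
\item[(b)] For $k$ large and all $K\ge k^3$, we have $\Zb_{\rm I}(K)\ge K/(4\delta)$. In population II, every ensemble of any size has $Z\le4m^3/(1-\delta)$.
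\item[(c)] If $\liminf K/k^3>0$, then $\Qb(K)=1-(1-p)\,\delta\Zb(K)/K+o(1)$ in both populations.
\end{enumerate}
\end{theorem}

Sensitivity thus grows linearly in one population and saturates in the other, although no experiment on $k$ neurons at a time can tell them apart. By (c), their values of $\Qb/B^2$ also separate at the cubic scale.

The example also shows that private noise is needed. Take $K=k+1$. With a positive probability independent of $\delta$, the ensemble in population I contains one neuron of each type in the chain $\Sigma_{00}$, and then $Z=m/\delta$. The bound in (b) for population II holds for every $k$, so $R_\delta(k,k+1)\to\infty$ as $\delta\to0$. Without a noise floor, the mean sensitivity cannot be extrapolated by even one neuron.

\subsection{Averaging over sessions stops at the square}

An \emph{averaging rule} computes a statistic in each session and reports its mean over sessions. The statistic may depend on $k,K,N$ and $\delta$. Any fixed linear extrapolation of the measured curve $\Zb(1),\dots,\Zb(k)$ is of this form. So is any method that fits a model separately to each session and averages the predictions.

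\begin{proposition}\label{prop:linear}
Some averaging rule estimates $\Zb(K)$ with relative error at most $2\exp(-2k\sqrt{\delta/K})$ on all $\delta$-populations. Conversely, let $N\ge\max(K,2k^2)$. If an averaging rule has error at most $\Zb(K)/2$ on all $\delta$-populations of size $N$, then $K\le48k^2/(1-\delta)$.
\end{proposition}

To go from $k^2$ to $k^3$, sessions must therefore be combined nonlinearly. In \eqref{eq:Zhat}, this happens because the minimization comes after the averaging.

\subsection{A bound on readout size at every scale}

The session law describes the sensory population alone. An experiment also measures the sensitivity $Z$ and choice signals $\pi_i$ of the readout that the animal actually uses. If this readout were optimal for the whole population, every neuron would satisfy $Z\pi_i=b_i$ \citep{Haefner2013,Pitkow2015}. We measure the departure from this relation by
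\[
u:=b-Z\pi=b-Ca,\qquad \Phi:=\frac1N\sum_{i=1}^N\frac{u_i^2}{Z+u_i^2}\qquad(0/0:=0).
\]
This statistic requires no simultaneous recordings.

\begin{proposition}\label{prop:ceiling}
For the optimal readout of a uniformly random ensemble in a $\delta$-population, $\E\Phi\le1/(\delta(K+1))$. Hence, for $0<\eta<1/2$ and $3\le k\le N$, with probability at least $1-2\eta$ the true size $K$ satisfies
\[
\Zh(K)\ge\eta Z\qquad\text{and}\qquad K\le\frac{1}{\eta\,\delta\,\Phi}.
\]
\end{proposition}

The first condition excludes readouts that are too small, and the second excludes readouts that are too large. Both hold for every $K$, although the resulting confidence set need not be narrow.

\section{Discussion}

\subsection{Link with previous literature}

The question comes from section 4.4 and appendix B of \citet{Wohrer2013}. Their concern is that weak modes, invisible in small ensembles, may carry much of the information. Theorem~\ref{thm:lower} confirms this concern at the cubic scale. Theorem~\ref{thm:upper} shows that well below it, private noise can replace any assumption linking signal to noise. Later extrapolations of neural information, such as that of \citet{Kafashan2021}, rely on a parametric form for its growth.

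In statistics, the closest methods estimate spectral quantities from products of entries along paths or cycles. \citet{Kong2018} combine such products with a fixed polynomial approximation of the inverse to estimate explained variance. \citet{Chun2025} use them to estimate spectral moments when both inputs and features are sampled. Applied to our problem, a fixed polynomial gives an averaging rule, and so is subject to the quadratic limit. Sharp limits on extrapolation are known for the number of unseen species \citep{Orlitsky2016} and for ridge bias curves observed with finite precision \citep{Wang2027}. Those limits come from sampling or measurement error, whereas ours persists with exact data. To our knowledge, the range determined by sessions of a given size had not been identified.

Several ingredients of the proofs are known. The treatment of outlying eigenvalues is due to \citet{Axelsson1986}, and \citet{Spielman2009} deduced from it an iteration count proportional to the cube root of the trace. That argument essentially covers the case $K=N$ of Theorem~\ref{thm:upper}, where the ensemble is not random. The polynomials of appendix~\ref{app:poly} are classical for ill-conditioned linear equations \citep{Nemirovsky1991}. Exchanging one sample, as in Lemma~\ref{lem:size}, is a standard device in ridge regression \citep{Mourtada2022}. The spectrum computed in Lemma~\ref{lem:slice} is that of a lazy Bernoulli--Laplace chain \citep{Diaconis1987}. Path Laplacians are the usual hard examples for gradient methods \citep{Nesterov2004}, and the converse in Proposition~\ref{prop:linear} follows the polynomial method of \citet{Nisan1994}.

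\subsection{Finite numbers of sessions}

We have assumed that the session law is known exactly. Approaching the cubic scale with finite data can be very costly. Fix a small fraction $\phi$. Use chains of length $m=\lceil2\phi k\rceil$ in section~\ref{sec:twins}, and let them make up a fraction $\phi$ of the population, the other neurons being untuned and independent. The matching of sessions in appendix~\ref{app:lower} then fails only if all $m$ positions are recorded. This has probability at most $(k\phi/m)^m\le2^{-m}$, so telling the populations apart takes exponentially many sessions in $k$. Yet the calculation in that appendix, with $\phi K$ in place of $K$, shows that their sensitivities differ by a fixed factor when $K$ is of order $\phi^2k^3$.

We have not determined the optimal tradeoff between sessions, trials and readout size. The estimator \eqref{eq:Zhat} also has exponentially many coefficients, and the constant in \eqref{eq:main} is too large to serve as a practical error bar.

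\subsection{Model hypotheses}

Readouts and sessions are drawn uniformly from the same population. Electrodes that favor neighboring cells, or techniques that track identified cells across sessions, define different problems. Our extrapolation results concern means over ensembles, which need not describe a typical ensemble when a few rare neurons dominate. Finally, the exponent is sharp for each fixed $\delta$, but we do not claim that the dependence on $\delta$ is optimal.

\section{Conclusion}

In populations with a fixed fraction of private noise, the number of simultaneously recorded neurons limits what can be known about readouts only through its cube. Well below that scale, the exact statistics of random sessions determine the mean sensitivity and weighted mean choice signal of random optimal readouts, whatever the relation between tuning and correlations. Well above it, the same statistics can be compatible both with saturating and with linearly growing sensitivity.

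\appendix
\numberwithin{equation}{section}

\section{Basic properties of the readout}

Throughout the appendices, $L:=1/\delta$, $\|x\|_G^2:=x^\top Gx$, and $(n)_r:=n(n-1)\cdots(n-r+1)$.

\subsection{Quantities determined by the session law}

\begin{lemma}\label{lem:local}
If $n\le k$ and $E_1,\dots,E_n\in\{D,pI\}$, then $\E[b^\top E_1A\cdots AE_nb]$ is given by an averaging rule. Consequently $\Zh$ and $\Qh$ depend only on the session law and on $N,K,\delta$.
\end{lemma}

\begin{proof}
Expand the product as
\[
\sum_{i_1,\dots,i_n}b_{i_1}A_{i_1i_2}\cdots A_{i_{n-1}i_n}b_{i_n}\prod_{l=1}^n(E_l)_{i_li_l},
\]
and group the terms by the pattern of coincidences among indices. Suppose that $s$ of the factors $E_l$ are $pI$, and that the pattern has $v$ distinct indices, of which $r$ carry a factor $D$. The last product then has mean $p^s(K)_r/(N)_r$. The sum of the remaining factors over the pattern is $(N)_v$ times their mean over the first $v$ neurons of a session. This proves the first claim.

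The objective in \eqref{eq:Zhat} is the mean of $b^\top Db-2b^\top DA\alpha+\alpha^\top ADA\alpha+\alpha^\top A\alpha$. It is a quadratic function of the coefficients of $\alpha$, built from the above quantities with $n\le2\ell+1\le k$. The same applies to \eqref{eq:Qhat}, on writing $I=p^{-1}(pI)$.
\end{proof}

\subsection{Sensitivity as a minimum}

Let $X=A^{1/2}$, with columns $x_i$, so that $\|x_i\|^2=A_{ii}\le L$. Put
\[
S:=XDX=\sum_{i\in\Kap}x_ix_i^\top,\qquad M:=\E S=pA,\qquad
\cE(\theta):=\|D(b-X\theta)\|^2+\|\theta\|^2 .
\]
Let $\theta^\star:=\delta Xa$. Since $Da=a$ and $DCa=Db$, we have
\begin{equation}\label{eq:star}
X\theta^\star=Ca-\delta a,\qquad D(b-X\theta^\star)=\delta a,\qquad (I-D)(b-X\theta^\star)=u .
\end{equation}
Multiplying the second identity by $X$ gives $(I+S)\theta^\star=XDb$, so $\theta^\star$ minimizes $\cE$. The minimum is $\delta^2a^\top(I+A)a=\delta Z$. Hence
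\begin{equation}\label{eq:dual}
\cE(\theta)=\delta Z+\|\theta-\theta^\star\|_{I+S}^2 .
\end{equation}
The objective in \eqref{eq:Zhat} is $\E\,\cE(X\alpha)$, and therefore
\begin{equation}\label{eq:excess}
\delta\,(\Zh-\Zb)=\min_{\alpha\in\cV_\ell}\E\|X\alpha-\theta^\star\|^2_{I+S}\ \ge0 .
\end{equation}

\subsection{Changing the size of the ensemble}

By \eqref{eq:Z}, $\Zb$ is nondecreasing in $K$. By \eqref{eq:class}, every ensemble satisfies $\|a\|^2\le LZ$ and $Z\le L\|Db\|^2$.

\begin{lemma}\label{lem:size}
For $K\le K'\le N$, we have $\Zb(K')\le(1+LK'/K)\,\Zb(K)$. Moreover, $p\,\E\|u\|^2\le3L^2\,\Zb(K)$.
\end{lemma}

\begin{proof}
Fix an ensemble of size $K'>K$, with vector $a'$ and sensitivity $Z'$. Let $\Kap$ be a uniform subset of it of size $K$. A neuron is retained with probability $\rho=K/K'$, and a pair with probability $\rho_2\le\rho^2$. Thus $\E\,b^\top Da'=\rho Z'$, and
\[
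\E\,(Da')^\top C(Da')=\rho_2Z'+(\rho-\rho_2)\sum_iC_{ii}a_i'^2\le\rho(\rho+L)Z' .
\]
Taking $x=Da'/(\rho+L)$ in \eqref{eq:Z} gives $\E Z\ge\rho Z'/(\rho+L)$. Averaging over the larger ensemble proves the first claim.

The vector $u$ vanishes on $\Kap$, so for the second claim we may assume $K<N$. Draw $i$ uniformly outside $\Kap$, and let $a^+,Z^+$ refer to $\Kap\cup\{i\}$. Block inversion gives
\begin{equation}\label{eq:schur}
a_i^+=u_i/v_i,\qquad Z^+=Z+u_i^2/v_i,\qquad v_i:=C_{ii}-C_{i\Kap}C_\Kap^{-1}C_{\Kap i}\in(0,1].
\end{equation}
Given the enlarged ensemble, $i$ is uniform among its members. Therefore
\[
p\,\E\|u\|^2=p(N-K)\,\E u_i^2\le K\,\E(a_i^+)^2\le\E\|a^+\|^2\le L\,\Zb(K+1).
\]
Finally $\Zb(K+1)\le(1+2L)\Zb(K)\le3L\,\Zb(K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
If $K=N$, then $\Phi=0$. Otherwise \eqref{eq:schur} gives
\[
\frac{(a_i^+)^2}{Z^+}=\frac{u_i^2}{v_i^2Z+v_iu_i^2}\ge\frac{u_i^2}{Z+u_i^2}.
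\]
The left side has mean $\E[\|a^+\|^2/Z^+]/(K+1)\le L/(K+1)$. The right side has mean $\E\Phi/(1-p)\ge\E\Phi$. The confidence statement follows from Markov's inequality for $\Phi$ and for $Z$, since $\E Z\le\Zh(K)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

The inequality $\Zb\le\Zh$ is \eqref{eq:excess}. For the other direction we construct one good element of $\cV_\ell$. Its coefficients may depend on the population, but not on $\Kap$. We write $\chi:=(KL)^{1/3}\ge1$ and assume $k\ge18\chi$.

\subsection{Functions of low degree}

A vector-valued function of $\Kap$ has \emph{degree at most $j$} if its coordinates are polynomials of degree at most $j$ in the indicators $D_{ii}$. The next lemma shows that a sampled sum of rank-one matrices acts boundedly on such functions, in any dimension.

\begin{lemma}\label{lem:slice}
Let $y_1,\dots,y_N$ be vectors with $\|y_i\|^2\le\gamma$ and $p\sum_iy_iy_i^\top\preceq\beta I$. If $F$ has degree at most $j$, then
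\[
\E\sum_{i\in\Kap}(y_i^\top F)^2\le(4\beta+4\gamma j)\,\E\|F\|^2 .
\]
\end{lemma}

\begin{proof}
If $K>N/2$, then $\sum_{i\in\Kap}y_iy_i^\top\preceq2\beta I$ and we are done. Assume $K\le N/2$. Choose $i$ uniformly in $\Kap$, and set $\mathcal J=\Kap\setminus\{i\}$ and $\overline F=\E[F\,|\,\mathcal J]$. The left side is
\begin{equation}\label{eq:split}
K\,\E(y_i^\top F)^2\le2K\,\E(y_i^\top\overline F)^2+2K\gamma\,\E\|F-\overline F\|^2 .
\end{equation}
Given $\mathcal J$, the index $i$ is uniform among $N-K+1\ge N/2$ neurons. The first term in \eqref{eq:split} is thus at most $2K\cdot\frac2N\cdot\frac\beta p\,\E\|\overline F\|^2\le4\beta\,\E\|F\|^2$.

For the second term, the operator $UF:=\E[\overline F\,|\,\Kap]$ is self-adjoint, and $\E\|F-\overline F\|^2=\E\,F^\top(F-UF)$. For a set $T$ of $r\le K$ neurons, let $\xi_T$ be the indicator that an ensemble contains $T$. Then
\[
\E[\xi_T(\Kap)\,|\,\mathcal J]=\xi_T(\mathcal J)+\sum_{l\in T}\frac{\xi_{T\setminus\{l\}}(\mathcal J)-\xi_T(\mathcal J)}{N-K+1},
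\qquad
\E[\xi_T(\mathcal J)\,|\,\Kap]=\Big(1-\frac rK\Big)\xi_T(\Kap).
\]
So $U\xi_T=\lambda_r\xi_T$ plus terms of lower degree, where
\[
\lambda_r=\Big(1-\frac rK\Big)\Big(1-\frac r{N-K+1}\Big)\ge1-\frac{2r}K .
\]
It follows that $U$ preserves the functions of degree at most $j$, and that its eigenvalues there are among the $\lambda_r$ with $r\le\min(j,K)$. Hence $\E\|F-\overline F\|^2\le(2j/K)\,\E\|F\|^2$, which completes the bound \eqref{eq:split}.
\end{proof}

\subsection{A family of polynomials}\label{app:poly}

For odd $n=2j+1\ge3$ and $\Lambda>0$, let
\[
\sigma_{n,\Lambda}(t):=(-1)^j\,\frac{\mathrm T_n(\sqrt{t/\Lambda})}{n\sqrt{t/\Lambda}},
\]
where $\mathrm T_n$ is the Chebyshev polynomial. This is a polynomial in $t$ of degree $j$, with $j$ positive roots and value $1$ at $t=0$. Since $|\mathrm T_n|\le1$ on $[0,1]$, and $0\le\mathrm T_n(x)\le(2x)^n$ for $x\ge1$,
\begin{equation}\label{eq:cheb}
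t\,\sigma_{n,\Lambda}(t)^2\le\frac\Lambda{n^2}\quad(0\le t\le\Lambda),\qquad
t\,\sigma_{n,\Lambda}(t)^2\le\frac\Lambda{n^2}\Big(1+\Big(\frac{4t}\Lambda\Big)^n\Big)\quad(t\ge0).
\end{equation}

\subsection{Inverting the population average}

Set $\Lambda_0=1+\chi^2$, and let $n_0$ be the least odd integer with $n_0\ge2\sqrt{\Lambda_0}$. Since $\operatorname{tr}M\le KL=\chi^3$, at most $\chi$ eigenvalues of $I+M$ exceed $\Lambda_0$. Taking the product over these eigenvalues $\lambda$, define
\[
f(t):=\sigma_{n_0,\Lambda_0}(t)\prod_{\lambda>\Lambda_0}(1-t/\lambda).
\]
Its degree $d$ satisfies $1\le d\le\sqrt2\,\chi+\frac12+\chi\le3\chi$. It vanishes at the eigenvalues above $\Lambda_0$. At any other eigenvalue $t$, each factor of the product lies in $[0,1]$, so $tf(t)^2\le1/4$ by \eqref{eq:cheb}. Thus
\begin{equation}\label{eq:f}
(I+M)\,f(I+M)^2\preceq\tfrac14I .
\end{equation}
As $f(0)=1$, the matrix $P:=(I-f(I+M))(I+M)^{-1}$ is a polynomial of degree $d-1$ in $M=pA$. By \eqref{eq:f},
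\begin{equation}\label{eq:P}
\tfrac12(I+M)^{-1}\preceq P\preceq\tfrac32(I+M)^{-1}.
\end{equation}

\subsection{The starting point}

Let $\theta_0:=pPXb$, a non-random vector. We claim that
\begin{equation}\label{eq:start}
F:=P^{-1/2}(\theta^\star-\theta_0)\qquad\text{satisfies}\qquad\E\|F\|^2\le16L^2\,\Zb .
\end{equation}
Consider the averaged objective $\cE_0(\theta):=p\|b-X\theta\|^2+\|\theta\|^2$. Its minimizer is $\theta^\circ=p(I+M)^{-1}Xb$, and
\[
\cE_0(\theta)=\cE_0(\theta^\circ)+\|\theta-\theta^\circ\|^2_{I+M}.
\]
Since $\theta^\circ-\theta_0=f(I+M)\theta^\circ$, \eqref{eq:f} gives $\|\theta^\circ-\theta_0\|_{I+M}^2\le\|\theta^\circ\|^2\le\cE_0(\theta^\circ)$. Using \eqref{eq:P},
\[
\|F\|^2\le2\|\theta^\star-\theta_0\|^2_{I+M}\le4\|\theta^\star-\theta^\circ\|_{I+M}^2+4\,\cE_0(\theta^\circ)=4\,\cE_0(\theta^\star).
\]
By \eqref{eq:star} and $p\le1$, we have $\cE_0(\theta^\star)\le\delta Z+p\|u\|^2$. Lemma~\ref{lem:size} bounds the mean of this by $4L^2\Zb$, which proves \eqref{eq:start}.

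\subsection{Correcting for the random ensemble}

Since $k\ge18\chi$, we have $\ell\ge k/3\ge2d$. Put $j=\lfloor\ell/d\rfloor-1\ge1$ and $n=2j+1$. Then
\begin{equation}\label{eq:n}
n\ge j+2>\ell/d\ge k/(9\chi).
\end{equation}
Set $\tau=5Ln$ and $\sigma=\sigma_{n,4\tau}$, and let $t_1,\dots,t_j$ be the roots of $\sigma$. Define
\[
\alpha_0=pPb,\qquad \alpha_l=\alpha_{l-1}+t_l^{-1}P\,\big(Db-\alpha_{l-1}-DA\alpha_{l-1}\big)\quad(1\le l\le j).
\]
Multiplication by $pA$ or by $DA$ lengthens a word by one. Hence $\alpha_l\in\cV_{(l+1)d}$, and in particular $\alpha_j\in\cV_\ell$.

The matrices $P$ and $X$ commute, and $XDb=(I+S)\theta^\star$. The vectors $\theta_l=X\alpha_l$ therefore obey
\[
\theta^\star-\theta_l=\big(I-t_l^{-1}P(I+S)\big)(\theta^\star-\theta_{l-1}).
\]
In terms of $H:=P^{1/2}(I+S)P^{1/2}\succ0$, this gives $\theta^\star-\theta_j=P^{1/2}\sigma(H)F$. Write $\mu_r:=\E\,F^\top H^rF$. By the second bound in \eqref{eq:cheb},
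\begin{equation}\label{eq:err}
\E\|\theta^\star-\theta_j\|^2_{I+S}=\E\,F^\top H\sigma(H)^2F\le\frac{4\tau}{n^2}\big(\mu_0+\tau^{-n}\mu_n\big).
\end{equation}

We now show that $\mu_n\le\tau^n\mu_0$. We may assume $\mu_0>0$, so that all $\mu_r$ are positive. The function $F$ need not have low degree. However,
\[
HF=P^{1/2}\big(XDb-(I+S)\theta_0\big)
\]
has degree at most $1$, so $H^jF$ has degree at most $j$. Write $H=P+\sum_{i\in\Kap}y_iy_i^\top$ with $y_i=P^{1/2}x_i$. By \eqref{eq:P}, we have $P\preceq\frac32I$, and Lemma~\ref{lem:slice} holds with $\beta=3/2$ and $\gamma=3L/2$. Applied to $H^jF$, it gives
\[
\mu_{2j+1}\le\big(\tfrac32+6+6Lj\big)\mu_{2j}\le\tau\mu_{2j}.
\]
By Cauchy--Schwarz, $\mu_r^2\le\mu_{r-1}\mu_{r+1}$, so the ratios $\mu_{r+1}/\mu_r$ are nondecreasing. All the ratios with $r\le2j$ are thus at most $\tau$, and $\mu_n\le\tau^n\mu_0$.

The right side of \eqref{eq:err} is consequently at most $40L\mu_0/n$. Combining this with \eqref{eq:excess}, \eqref{eq:start} and \eqref{eq:n},
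\[
\Zh-\Zb\le\frac{640L^4}{n}\,\Zb\le\frac{5760\,L^4\chi}{k}\,\Zb\le\varepsilon\Zb .
\]

\subsection{The mean choice signal}

By \eqref{eq:star}, $Ca=Db+(I-D)X\theta^\star$. With $e:=X\widehat\alpha-\theta^\star$, it follows that
\[
N(\Qh-\Qb)=\E\,b^\top(I-D)Xe
=\E\Big[\big(X(b-p^{-1}Db)\big)^\top e+(p^{-1}-1)(Db)^\top DXe\Big].
\]
The vector $XDb=\sum_{i\in\Kap}b_ix_i$ has mean $pXb$. Its total variance is at most that of sampling with replacement, hence at most $p\sum_ib_i^2\|x_i\|^2\le pL\|b\|^2$. Also $\E\|Db\|^2=p\|b\|^2$ and $\|e\|^2+\|DXe\|^2=\|e\|_{I+S}^2$. Cauchy--Schwarz and \eqref{eq:excess} now give
\[
|\Qh-\Qb|^2\le\frac{(L+1)\|b\|^2}{pN^2}\;\delta(\Zh-\Zb)\le\frac{2B^2}{K}\,\varepsilon\Zb .
\]
Since $\Zb\le LKB^2$, Theorem~\ref{thm:upper} is proved. \qed

\subsection{Time-resolved choice signals}\label{app:time}

Let $s_i(t)$ be the activity of neuron $i$ in time bin $t$, and $\Gamma_{ij}(t)$ its noise covariance with the integrated response of neuron $j$. The time-resolved mean choice signal $W(t)$ satisfies $ZW(t)=\psi^\top a$, where $\psi=N^{-1}\Gamma(t)^\top b$. Let $V(t)$ be the noise variance of $N^{-1}\sum_ib_is_i(t)$. Suppose that $k\ge18\chi$, and that sessions of $k+2$ neurons also reveal the covariances involving bin $t$. Then \emph{the session law determines $\E[ZW(t)]$ to within $\varepsilon\,(V(t)\Zh)^{1/2}$.}

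To see this, write $\Zb[c]$ and $\Zh[c]$ for the quantities obtained with tuning vector $c$. For $\lambda>0$,
\[
\E[ZW(t)]=\frac{\Zb[b+\lambda\psi]-\Zb[b-\lambda\psi]}{4\lambda}.
\]
The estimates $\Zh[b\pm\lambda\psi]$ are determined by the session law, because in Lemma~\ref{lem:local} each of the two end factors adds at most one index. The variance $V(t)$ is determined by pairs. The quantity $\psi_\Kap^\top C_\Kap^{-1}\psi_\Kap$ is the part of $V(t)$ explained by linear regression on the ensemble, so $\Zb[\psi]\le V(t)$. By Theorem~\ref{thm:upper}, replacing $\Zb$ by $\Zh$ increases each term of the numerator by an amount between $0$ and $2\varepsilon(\Zh+\lambda^2V(t))$. The choice $\lambda^2=\Zh/V(t)$ gives the claim. If $\Zh$ or $V(t)$ vanishes, then $\E[ZW(t)]=0$.

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:cubic}}\label{app:lower}

\subsection{Equality of the session laws}

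Label each neuron by its chain ($1$ or $2$), its position $j\le m$, and its number within its type. Since $k<m$, every session leaves some position unrecorded in both chains. Let $j_0$ be the first such position. Exchange the chain labels of all recorded neurons at positions above $j_0$. This map preserves the set of recorded positions, so it is an involution on ordered sessions and preserves their uniform distribution.

Neurons on opposite sides of $j_0$ are uncorrelated. Below $j_0$ the two populations coincide, and above $j_0$ they coincide after exchanging the chains. The data of a session in population I are therefore those of its image in population II.

\subsection{Reduction to equal numbers of neurons per type}

Let $\Sigma$ be the $2m\times2m$ shared covariance between types, and $n_h$ the number of neurons of type $h$ in $\Kap$. By symmetry, these neurons have a common weight $a_h$. If all $n_h$ are positive, expressing \eqref{eq:Z} in the total weights $n_ha_h$ gives
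\begin{equation}\label{eq:types}
Z=\one^\top\big(\Sigma+\delta\operatorname{diag}(1/n_h)\big)^{-1}\one .
\end{equation}
Let $\bar n=K/(2m)$, and let $Z^\circ$ be the value of \eqref{eq:types} when all $n_h=\bar n$. Consider the event that $|n_h/\bar n-1|\le k^{-1/2}$ for all $h$. On this event, monotonicity of the matrix inverse gives $|Z/Z^\circ-1|\le k^{-1/2}$.

The binomial Chernoff bounds also hold for sampling without replacement \citep{Hoeffding1963}. The event thus fails with probability at most $4m\exp(-K/(6km))$. For each fixed $c>0$, this is $o(1/K)$ uniformly over $K\ge ck^3$. In all cases $\|a\|_1\le\sqrt K\|a\|\le LK$, so $Z$ and $|Q|$ are at most $LK$. The complementary event therefore contributes $o(1)$ to both means, and
\begin{equation}\label{eq:conc}
\Zb=(1+o(1))Z^\circ+o(1).
\end{equation}

\subsection{Sensitivity and choice signals of the chains}

Put $\nu=\delta/(g\bar n)$. A chain contributes to $Z^\circ$ the amount
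\[
z_{st}=g^{-1}\,\one^\top\big(\Delta+\nu I+s\,e_1e_1^\top+t\,e_me_m^\top\big)^{-1}\one .
\]
The matrix $G=(\Delta+\nu I)^{-1}$ satisfies $G\one=\one/\nu$ and is invariant under reversal of the path. Since $m/(g\nu)=K/(2\delta)$, the Woodbury formula gives
\[
z_{00}=\frac K{2\delta},\qquad
\frac{z_{01}}{z_{00}}=\frac{z_{10}}{z_{00}}=1-\frac1{m\nu(1+G_{11})},\qquad
\frac{z_{11}}{z_{00}}=1-\frac2{m\nu(1+G_{11}+G_{m1})}.
\]
Write $\nu=4\sinh^2(\omega/2)$ with $\omega>0$. Substitution in $(\Delta+\nu I)Ge_1=e_1$ verifies that
\[
G_{j1}=\frac{\cosh\big((m-j+\frac12)\omega\big)}{2\sinh(\omega/2)\,\sinh(m\omega)} .
\]
If $K/k^3\to\kappa$, then $m^2\nu\to y^2$ and $m\omega\to y$. Hence $m\nu\to0$, $m\nu G_{11}\to y\coth y$ and $m\nu G_{m1}\to y/\sinh y$. Using $\coth y+1/\sinh y=\coth(y/2)$, we obtain
\[
\frac{z_{01}}{z_{00}}\to1-\frac{\tanh y}y,\qquad \frac{z_{11}}{z_{00}}\to1-\frac{2\tanh(y/2)}y .
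\]
As $Z^\circ_{\rm I}=z_{00}+z_{11}$ and $Z^\circ_{\rm II}=2z_{01}$, part (a) follows from \eqref{eq:conc}.

For part (b), the bound on population I follows from \eqref{eq:conc} and $Z^\circ_{\rm I}\ge K/(2\delta)$. In population II, dropping private noise from \eqref{eq:Z} gives $Z\le\one^\top\Sigma^{-1}\one=2\,\one^\top\Sigma_{01}^{-1}\one$ for every ensemble. For $x\in\mathbb R^m$, Cauchy--Schwarz gives
\[
(\one^\top x)^2=\Big(\sum_{j<m}j\,(x_j-x_{j+1})+mx_m\Big)^2\le\frac{m^3}g\;x^\top\Sigma_{01}x .
\]
Thus $Z\le2m^3/g=4m^3/(1-\delta)$.

For part (c), work on the event above. A neuron of type $h$ outside $\Kap$ differs from one inside only by its private noise, so it has $u_i=\delta a_h$. Therefore
\[
Q=1-\frac1N\sum_iu_i=1-\frac\delta K\sum_h\Big(\frac{\bar n}{n_h}-p\Big)n_ha_h
=1-(1-p)\frac{\delta Z}K+O(k^{-1/2}),
\]
where we used $\sum_hn_ha_h=Z$ and $\|a\|_1\le LK$. Taking means completes the proof of Theorem~\ref{thm:lower}. \qed

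\subsection{The cubic law}

Two populations of the same size with the same session law share the value of $\Zh$. Theorem~\ref{thm:upper} then gives $\Zb_1\le\Zh\le(1+\varepsilon)\Zb_2$, so $R_\delta(k,K)\to1$ if $K/k^3\to0$. Otherwise, some subsequence of $K/k^3$ tends to a limit in $(0,\infty]$. Along it, the ratio $\Zb_{\rm I}/\Zb_{\rm II}$ tends to $(y-\tanh(y/2))/(y-\tanh y)>1$ or to infinity, by Theorem~\ref{thm:lower}(a) or (b).

Now let $K\ge k^3$. The lower bound on $R_\delta$ follows from Theorem~\ref{thm:lower}(b). For the upper bound, set $K_0=\lfloor\delta(k/18)^3\rfloor$, which lies between $1$ and $K$ for large $k$. Let $\varepsilon_0\le6000L^4/18$ be the value of $\varepsilon$ at $K_0$. Lemma~\ref{lem:size}, Theorem~\ref{thm:upper} and the monotonicity of $\Zb_2$ give
\[
\Zb_1(K)\le(1+LK/K_0)\,\Zb_1(K_0)\le(1+LK/K_0)(1+\varepsilon_0)\,\Zb_2(K).
\]
This proves Theorem~\ref{thm:cubic}. \qed

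\section{Proof of Proposition~\ref{prop:linear}}

The spectrum of $C_\Kap$ lies in $[\delta,K]$. Rescale $\mathrm T_k$ to this interval, normalize it to equal $1$ at zero, and write the result as $1-tq(t)$. On $[\delta,K]$,
\[
|1-tq(t)|\le2\left(\frac{1-\sqrt{\delta/K}}{1+\sqrt{\delta/K}}\right)^{k}\le2e^{-2k\sqrt{\delta/K}} .
\]
So $\E[b_\Kap^\top q(C_\Kap)b_\Kap]$ has the stated relative error. It is a fixed combination of the terms $\E[b^\top D(AD)^rb]$ with $r\le k-1$, and hence an averaging rule by Lemma~\ref{lem:local}.

For the converse, let $n$ neurons have tuning $1$, variance $1$ and pairwise covariance $1-\delta$. Let the others be untuned and independent, with variance $1$. An ensemble containing $r$ tuned neurons has $Z=r/(\delta+(1-\delta)r)$. This is at most $\zeta:=1/(1-\delta)$, and at least $1$ if $r\ge1$.

The data of a session depend only on which of its $k$ slots hold tuned neurons. A given pattern with $r$ tuned neurons has probability $(n)_r(N-n)_{k-r}/(N)_k$. The output of an averaging rule is therefore $f(n/N)$ for some polynomial $f$ of degree at most $k$. The assumed accuracy implies $f(0)=0$ and $|f(n/N)|\le3\zeta/2$ for $0\le n\le N$.

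In the supremum norm on $[0,1]$, Markov's polynomial inequality states that $\|f'\|\le2k^2\|f\|$. Since $N\ge2k^2$,
\[
\|f\|\le\frac{3\zeta}2+\frac{\|f'\|}{2N}\le\frac{3\zeta}2+\frac{\|f\|}2 .
\]
Thus $\|f'\|\le6k^2\zeta$. Now take $n=\lceil N/K\rceil\le2N/K$. The ensemble contains a tuned neuron with probability at least $1-(1-1/K)^K\ge1/2$, so $\Zb(K)\ge1/2$. It follows that $1/4\le f(n/N)\le12k^2\zeta/K$, which is the claim. \qed

\end{document}
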